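# Understanding When Products and Nonlinear Transforms Preserve Kernel Smoothness on $\mathbb S^d\times\mathbb R^k$

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothness of a covariance kernel on the product of a sphere with a Euclidean space can be measured by the Sobolev spaces $W^{\zeta,m}_{d,k}$, which count $\zeta$ spherical and $m$ Euclidean derivatives. Kernels are routinely multiplied, and Gaussian processes are routinely passed through nonlinear functions. We ask whether this smoothness survives.

The kernels in $W^{\zeta,m}_{d,k}$ are closed under products exactly when $m=0$, or $2\zeta<d$, or both $2\zeta>d$ and $2m>k$. The answer is not monotone in the smoothness: on the Earth cross time, closure fails precisely when $\zeta=1$ and $m\ge1$.

We then determine, for every $(d,k,\zeta,m)$, all the componentwise transforms of a vector Gaussian process that preserve the smoothness of its kernel. When products fail, only affine transforms do. Otherwise, there is an explicit necessary and sufficient condition on the Hermite coefficients of the transform.

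## 1 Introduction

### 1.1 Context

This paper concerns matrix-valued covariance kernels that are isotropic on $\mathbb S^d$ and stationary on $\mathbb R^k$. Porcu et al. (2024), extending Lang and Schwab (2015) and Clarke De la Cerda et al. (2018), introduced the spaces $W^{\zeta,m}_{d,k}$ for such kernels and characterized membership through the Gegenbauer–Hermite spectrum.

Their criterion examines one kernel at a time. In practice, kernels are built from other kernels, which suggests a question: *if a covariance kernel belongs to $W^{\zeta,m}_{d,k}$, does its square?* More generally, which functions of it do?

### 1.2 Why Products? Why Nonlinear Transforms?

Tapering a covariance multiplies it by another one. Lognormal, chi-square and indicator fields are pointwise transforms of a Gaussian field, and their covariances are power series in the original correlation. The same series describe a layer of an infinitely wide neural network (Daniely et al., 2016).

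For isotropic Sobolev spaces, products cause no difficulty. Moser's (1966) inequality
$$\|fg\|_{H^m}\lesssim\|f\|_{H^m}\|g\|_\infty+\|f\|_\infty\|g\|_{H^m}\tag{1}$$
holds on $\mathbb R^k$ and on cubes, and covariances are bounded. However, $W^{\zeta,m}_{d,k}$ has *mixed* smoothness. One factor can receive all the spherical derivatives while the other receives all the Euclidean ones.

### 1.3 Challenges and Contribution

Nguyen and Sickel (2017) proved that Sobolev spaces of dominating mixed smoothness on products of lines are algebras, and that (1) fails in them; see Nguyen (2026) for Triebel–Lizorkin spaces. Closure under products for $2\zeta>d$ and $2m>k$ is the expected counterpart of these results. They do not decide what happens to positive definite functions when the ambient space is not an algebra.

Composition operators on whole isotropic Sobolev spaces were studied by Dahlberg (1979) and Bourdaud (1991). For kernels, Bietti and Bach (2021) and Holzmüller and Schölpple (2026) found the spectral decay of network kernels on $\mathbb S^d$, the latter for activations that are smooth away from zero. Those works start from the linear kernel. Here both the kernel and the transform are arbitrary, and the classification appears to be new even on the sphere alone.

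Specifically,

**a)** Section 3.1 determines when products preserve smoothness;

**b)** Section 3.2 characterizes the smoothness-preserving transforms, including all endpoint cases;

**c)** Section 3.3 deduces the sharp growth of the norms of kernel powers, and the statement for vector Gaussian processes.

### 1.4 Outline and Notation

Section 2 contains background, Section 3 the results and Section 4 examples. Section 5 concludes. The proofs are in Appendix A.

Throughout, $d,k,p\ge1$ and $\zeta,m\ge0$ are integers, and
$$\tau=\zeta-d/2,\qquad I_j=\{r\in\mathbb Z:2^j\le r<2^{j+1}\},\quad j\ge0.$$
For $s=\cos\theta$ with $\theta\in[0,\pi]$, put $\rho=\sin\theta$ and $\mathrm d\sigma=\rho^{d-1}\mathrm d\theta$. The standard Gaussian measure on $\mathbb R^k$ is $\nu$, and $H^m(\nu)$ is the corresponding Sobolev space. Constants in $\lesssim$ and $\sim$ depend only on $(d,k,\zeta,m)$ unless a subscript says otherwise. A function outside a space has infinite norm in it.

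## 2 Vector Gaussian Processes and Their Transforms

A *kernel* is a continuous map $\boldsymbol K:[-1,1]\times\mathbb R^k\to\mathbb R^{p\times p}$ such that $\boldsymbol K(\langle x,x'\rangle,t-t')$ is the covariance of a $p$-variate process on $\mathbb S^d\times\mathbb R^k$. By Alegría et al. (2019), the kernels are the sums
$$\boldsymbol K(s,h)=\sum_{n\ge0}\boldsymbol A_n(h)\,\mathcal G_n(s),$$
where the $\boldsymbol A_n$ are continuous stationary covariances and $\sum_n\boldsymbol A_n(0)$ converges. Here $\mathcal G_n$ is the Gegenbauer polynomial of index $(d-1)/2$ with $\mathcal G_n(1)=1$. For $d=1$, $\mathcal G_n(\cos\theta)=\cos n\theta$.

The space $W=W^{\zeta,m}_{d,k}$ has the norm
$$\|\boldsymbol K\|_W^2=\sum_{t=0}^{\zeta}\int\rho^{2t}\,\|\partial_s^t\boldsymbol K(s,\cdot)\|^2_{H^m(\nu)}\,\mathrm d\sigma,$$
with the Frobenius norm on matrices. By weak compactness, it is lower semicontinuous under uniform convergence. Summing over the Hermite index in Proposition 3.1 of Porcu et al. (2024) gives
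$$\|\boldsymbol K\|_W^2\sim\sum_{n\ge0}(n+1)^{2\tau+1}\|\boldsymbol A_n\|^2_{H^m(\nu)}.\tag{2}$$
Behind (2) is the orthogonality of the derivatives of the $\mathcal G_n$. For a polynomial $f=\sum f_n\mathcal G_n$ with values in a Hilbert space, it reads
$$\int\rho^{2t}\|f^{(t)}\|^2\,\mathrm d\sigma\sim\sum_{n\ge t}(n+1)^{2t-d+1}\|f_n\|^2.\tag{3}$$

A *correlation* is a scalar kernel with $K(1,0)=1$. Let $\mathcal P$ be the class of functions
$$\phi(x)=\sum_{r\ge0}b_rx^r,\qquad b_r\ge0,\quad\sum_r b_r<\infty.$$
These are the continuous functions that map all correlation matrices entrywise to positive semidefinite matrices (Schoenberg, 1942). We say that $\phi$ *preserves* $W$ if $\phi(K)\in W$ for every correlation $K\in W$.

Let $\boldsymbol Z$ be a centered Gaussian process with kernel $\boldsymbol K$ and components of unit variance. Let $g$ be square integrable for the standard Gaussian law, with coefficients $g_r$ in the orthonormal Hermite basis. By Mehler's formula, the kernel of $(g(Z_1),\dots,g(Z_p))$ is
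$$[\phi_g(K_{ij})]_{i,j=1}^p,\qquad\phi_g(x)=\sum_{r\ge1}g_r^2x^r.\tag{4}$$

## 3 Understanding Stability of Smoothness

> **The Route to Stability**
>
> 1. Use positive definiteness to order kernels and localize their norms.
> 2. Prove a sharp composition estimate in the Euclidean variable.
> 3. Bound spherical derivatives by the distance of $|K|$ from one.
> 4. Test with high-frequency kernels to obtain matching necessary conditions.

### 3.1 Products

Consider the condition
$$m=0,\qquad\text{or}\qquad2\zeta<d,\qquad\text{or}\qquad2\zeta>d\ \text{ and }\ 2m>k.\tag{S}$$

**Theorem 3.1.** *If* (S) *holds, the entrywise product of any two $p$-variate kernels in $W$ belongs to $W$. If* (S) *fails, there is a correlation $K\in W$ such that $K^r\notin W$ for every integer $r\ge2$.*

**Remark 3.1.** For $1\le\zeta<d/2$ and $m\ge1$, boundedness cannot replace positive definiteness. If $W\cap L^\infty$ were closed under products, multiplication would be bounded, by the closed graph theorem. Multiplying $f(s)$ by $M^{-m}\cos(Mh_1)\chi(s)$ and letting $M\to\infty$ would give
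$$\|f\chi\|_W\lesssim(\|f\|_W+\|f\|_\infty)\|\chi\|_W.$$
A smooth cutoff $\chi$ to a cap of radius $\delta$ has norm $O(\delta^{-\tau})$, which tends to zero with $\delta$. A rapidly oscillating $f$ supported in $\{\chi=1\}$, with $\|f\|_\infty\le\|f\|_W=1$, then gives a contradiction.

### 3.2 Nonlinear Transforms

Each factor of the product space contributes an exponent:
$$\kappa_{\mathbb S}=\begin{cases}0,&\tau<0,\\1,&0\le\tau\le2,\\\tau/2,&\tau>2,\end{cases}\qquad\kappa_{\mathbb R}=\begin{cases}0,&m=0,\\1,&m=1,2,\\m/2-1/4,&m\ge3.\end{cases}$$
Set $\kappa=\kappa_{\mathbb S}+\kappa_{\mathbb R}$. Let $q=2$ if $\tau>2$ or $m\ge3$, and $q=1$ otherwise. For $\phi\in\mathcal P$, define
$$\beta_j=\sum_{r\in I_j}r^\kappa b_r.$$
The following is our main result.

**Theorem 3.2.** *Let $\phi\in\mathcal P$.*

(a) *If* (S) *fails, $\phi$ preserves $W$ if and only if it is affine.*

(b) *If* (S) *holds and $\tau\ne2$, $\phi$ preserves $W$ if and only if $\beta\in\ell^q$.*

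(c) *If* (S) *holds and $\tau=2$, $\phi$ preserves $W$ if and only if $\beta\in\ell^q$ and*
$$\sup_{J\ge1}\;J\sum_{j\ge J}\beta_j^2<\infty.\tag{5}$$

Part (a) resembles Dahlberg's (1979) theorem that only linear functions act on certain Sobolev spaces. His obstruction needs unbounded functions, whereas ours is a bounded, continuous correlation. Condition (5) is of the type that governs weighted Hardy inequalities (Muckenhoupt, 1972). The dimension $k$ enters only through (S).

### 3.3 Kernel Powers and Vector Processes

**Corollary 3.3.** *Assume* (S) *and $\kappa>0$. For $r\ge2$, let $\omega_r=r^\kappa$ if $\tau\ne2$, and $\omega_r=r^\kappa\sqrt{\log r}$ if $\tau=2$. Every correlation $K\in W$ satisfies $\|K^r\|_W=O_K(\omega_r)$. No sequence that is $o(\omega_r)$ has this property.*

**Corollary 3.4.** *Fix $p\ge1$. The kernel* (4) *belongs to $W$ for every $\boldsymbol Z$ as in Section 2 with $\boldsymbol K\in W$ if and only if $\phi_g$ satisfies the condition of Theorem 3.2.*

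## 4 Examples

Take $d=2$ and $k=1$, the Earth cross time. Condition (S) fails exactly when $\zeta=1$ and $m\ge1$.

For an explicit failure with $\zeta=m=1$, let $L_i=2^{64^i}$ and
$$\Pi_i=\frac1{L_i}\sum_{n=2L_i}^{3L_i-1}\mathcal G_n,\qquad\Lambda_i=\sum_{n=1}^{L_i}\frac{\mathcal G_n}{n},\qquad K=\sum_{i\ge1}2^{-i}\Big(\Pi_i(s)+64^{-i}\cos(8^ih)\Lambda_i(s)\Big).$$
By (2), each bracket has bounded variance and bounded norm, so $K$ is a kernel in $W$. The Legendre coefficients of $\Pi_i\Lambda_i$ occupy degrees between $L_i$ and $4L_i$ and sum to $\Lambda_i(1)\sim64^i$. Hence $\|\Pi_i\Lambda_i\|_W\gtrsim64^i$ by Cauchy–Schwarz. Lemma A.1 gives $\|K^2\|_W\gtrsim4^{-i}8^i$ for every $i$, so $K^2\notin W$.

The lognormal transform has superexponentially decaying coefficients, so it preserves $W$ exactly under (S).

For $g(x)=x^a\mathbf 1_{x>0}$ with $a\in\mathbb Z_+$, Gaussian integration by parts shows that, for large $r$, $g_r^2$ has order $r^{-a-3/2}$ along one parity and vanishes along the other. This transform therefore preserves $W$ exactly when (S) holds and $\kappa<a+1/2$. On the Earth cross time, the ReLU ($a=1$) preserves precisely the orders $(\zeta,0)$ with $\zeta\le3$ and $(0,m)$ with $m\le3$.

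Finally, let $\zeta=m=3$ and $\beta_j=(j+1)^{-\gamma}$. Then $\phi$ preserves $W$ exactly when $\gamma\ge1$, although $\beta\in\ell^2$ for all $\gamma>1/2$. Thus (5) cannot be dropped.

## 5 Conclusions

Smoothness in $W^{\zeta,m}_{d,k}$ can be lost under the simplest operations on kernels, and Theorems 3.1 and 3.2 say exactly when it is guaranteed to survive.

We have not treated fractional orders, or transforms that mix the components of $\boldsymbol Z$. The latter require different exponents. For instance, if $Z_1+\mathrm iZ_2=e^{\mathrm it}\xi$ with $\xi$ circular Gaussian, then $\operatorname{Re}(Z_1+\mathrm iZ_2)^r$ has correlation $\cos(rh)$, whose norm has order $r^m$.

## A Appendix

### A.1 Technical Lemmas

Write $K\preceq K'$ if $K'-K$ is a kernel. Let $Q$ be a unit cube in $\mathbb R^k$, and $Q'$ the concentric cube of side two. The first lemma is a form of Wiener's majorization argument (see Shapiro, 1975).

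**Lemma A.1.**

(i) *Scalar kernels $K_i$ with summable variances satisfy $\sum_i\|K_i\|_W^2\lesssim\|\sum_iK_i\|_W^2$. In particular, $0\preceq K\preceq K'$ implies $\|K\|_W\lesssim\|K'\|_W$.*

(ii) *A continuous scalar stationary covariance $A$ satisfies $\|A\|_{H^m(Q')}\lesssim\|A\|_{H^m(\nu)}$, uniformly in $Q$.*

(iii) *A matrix-valued kernel belongs to $W$ if its diagonal entries do.*

*Proof.* For a finite positive measure $F$, put
$$\mathcal N(F)=\iint(1+|\xi\cdot\xi'|^m)\,e^{-|\xi-\xi'|^2/2}\,F(\mathrm d\xi)F(\mathrm d\xi').$$
If a complex measure $F'$ has all moments, its Fourier transform satisfies
$$\sum_{|\alpha|=j}\frac{j!}{\alpha!}\|\partial^\alpha\widehat{F'}\|^2_{L^2(\nu)}=\iint(\xi\cdot\xi')^je^{-|\xi-\xi'|^2/2}\,F'(\mathrm d\xi)\overline{F'}(\mathrm d\xi').$$
By truncation, it follows that
$$\|\widehat{F'}\|^2_{H^m(\nu)}\lesssim\mathcal N(F)\qquad\text{whenever }|F'|\le F.\tag{6}$$

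Conversely, let $A=\widehat F$. We have $|\xi\cdot\xi'|^m\le(\xi\cdot\xi')^m+2|\xi-\xi'|^{2m}$ and
$$\iint e^{-|\xi-\xi'|^2/4}F(\mathrm d\xi)F(\mathrm d\xi')=\pi^{-k/2}\int|A|^2e^{-|h|^2}\mathrm dh.$$
Thus $\mathcal N(F)\lesssim\|A\|^2_{H^m(\nu)}$ if $F$ has all moments. In general, apply this to $\int A(xh+\sqrt{1-x^2}\,y)\,\nu(\mathrm dy)$ for $0<x<1$. This function has a spectral measure with all moments, and norm at most $\|A\|_{H^m(\nu)}$ by Jensen's inequality. Let $x\uparrow1$ and use Fatou's lemma.

Hence $\|A\|^2_{H^m(\nu)}\sim\mathcal N(F)$. Since $\mathcal N$ is superadditive, (2) gives (i). Taking $F'=e^{\mathrm iy\cdot\xi}F$ in (6) gives (ii). The entries of a positive semidefinite matrix measure satisfy $|F_{ij}|\le F_{ii}+F_{jj}$, which gives (iii). □

For a nonnegative sequence $(b_r)$, let $[b_r]$ be the norm of $\big(\sum_{r\in I_j}r^{\kappa_{\mathbb R}}b_r\big)_j$ in $\ell^1$ if $m\le2$, and in $\ell^2$ if $m\ge3$. For $m\ge1$,
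$$\sum_rrb_r\lesssim[b_r]\le\sum_rr^{\kappa_{\mathbb R}}b_r.$$
For a sequence $x$, put $x_i^*=\sum_j2^{-|i-j|/4}x_j$. Then $\|x^*\|_2\lesssim\|x\|_2$.

**Lemma A.2.** *Let $m\ge1$, let $\phi\in\mathcal P$ be a polynomial, and let $f\in H^m(Q')$ be real with $|f|\le1$. Then*
$$\|\phi(f)\|_{H^m(Q)}\lesssim(b_0+[b_r])(1+\|f\|_{H^m(Q')}).$$

*Proof.* Multiply $f$ by a cutoff and mollify; both operations keep $|f|\le1$. The $L^2$ norm and the pure derivatives of order $m$ control the norm of $H^m(\mathbb R^k)$. By Fubini's theorem, it therefore suffices to prove
$$\|(\phi\circ f)^{(m)}\|_2\lesssim[b_r]\,N,\qquad N=\|f^{(m)}\|_2,$$
for $f\in C_c^\infty(\mathbb R)$ with $|f|\le1$.

Put $u=1-|f|$. The chain rule and Young's inequality give
$$|(f^r)^{(m)}|\lesssim e^{-ru}\sum_{t=1}^m|rf^{(t)}|^{m/t}.\tag{7}$$
The Gagliardo–Nirenberg inequality gives $\int|f^{(t)}|^{2m/t}\lesssim N^2$. This settles the term $t=m$. It also settles all terms with $t\ge3$, because $m/3<\kappa_{\mathbb R}$ for $m\ge3$.

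For $m=2$, the term $t=1$ is at most $rf'^2/u$ where $u>0$, and vanishes elsewhere. With $v=1\pm f+\varepsilon$, integration by parts gives $\int v'^4/v^2=3\int v'^2v''/v$. Hence $\int v'^4/v^2\le9N^2$, an inequality of Lions and Villani (1995). Letting $\varepsilon\to0$ finishes this case.

Now let $m\ge3$, $v=1\pm f$ and $\delta>0$. We claim that
$$X:=\int_{v<\delta}|v''|^m\lesssim\delta^{1/2}N^2,\qquad Y:=\int_{v<\delta}|v'|^{2m}\le(2m\delta)^mX.\tag{8}$$
Integration by parts and Hölder's inequality give
$$Y=(2m-1)\int(\delta-v)_+\,v'^{\,2m-2}v''\le2m\delta\,Y^{1-1/m}X^{1/m},$$
which proves the second bound. Put $\eta=4m\delta$. The set $\{v'^2>\eta|v''|\}$ then contributes at most $\eta^{-m}Y\le X/2$ to $X$.

Where $v''\ne0$, define $z=v'/\sqrt{\eta|v''|}$ and $\Xi=\operatorname{sgn}(v'')|v''|^{m-1/2}\arctan z$. Differentiation gives
$$\Xi'=\frac{\eta^{-1/2}|v''|^m}{1+z^2}+O\big(|v''|^{m-3/2}|v'''|\big).$$
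The function $\Xi$ tends to zero at both ends of each component of $\{v''\ne0\}$. Integrating over these components, we get
$$\int_{|z|\le1}|v''|^m\lesssim\eta^{1/2}\int|v''|^{m-3/2}|v'''|\lesssim\delta^{1/2}N^2,$$
by the Hölder and Gagliardo–Nirenberg inequalities. This proves (8).

Let $x_j=\sum_{r\in I_j}r^{\kappa_{\mathbb R}}b_r$. On the set $\{2^{-i}\le u<2^{1-i}\}$,
$$\sum_rb_rr^{m/2}e^{-ru}\lesssim2^{i/4}x_i^*,\qquad\sum_rb_rr^me^{-ru}\lesssim2^{i(m/2+1/4)}x_i^*.$$
By (8), the terms $t=1,2$ of (7), summed against $b_r$, have squared $L^2$ norm $\lesssim(x_i^*N)^2$ on this set. Sum over $i\ge0$, noting that $f'=f''=0$ almost everywhere on $\{u=0\}$. □

**Lemma A.3.** *For $n\ge1$ and fixed $t\ge1$,*
$$\rho^{2t}|\mathcal G_n^{(t)}(s)|\lesssim\min\{(n\rho)^{2t},(n\rho)^{t-(d-1)/2}\}.$$
*If $d\ge2$, then also $1-|\mathcal G_n(s)|\gtrsim\min(1,n^2\rho^2)$.*

*Proof.* Both estimates are classical. The polynomial $\mathcal G_n^{(t)}$ equals $\mathcal G_n^{(t)}(1)\lesssim n^{2t}$ times a normalized Gegenbauer polynomial of index $\lambda=t+(d-1)/2$. The latter is $O(\min(1,(n\rho)^{-\lambda}))$ (Szegő, 1975, Theorem 7.32.2).

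For the second estimate, assume $s\ge0$ by parity, and put $y=\mathcal G_n$ and $\Lambda=n(n+d-1)$. The Gegenbauer equation gives $(y^2+\rho^2y'^2/\Lambda)'=2(d-1)sy'^2/\Lambda$. Thus
$$1-y(s)^2\ge\frac{2(d-1)}\Lambda\int_s^1x\,y'(x)^2\,\mathrm dx.$$
Since $y'(1)=\Lambda/d$ and $|y''|\lesssim\Lambda^2$, we have $y'\gtrsim\Lambda$ on $[1-c/\Lambda,1]$ for some $c>0$. The estimate follows. □

The next two lemmas share a setting. Let $f=\sum f_n\mathcal G_n$ be a polynomial with values in a Hilbert space with norm $\|\cdot\|$, which carries a second norm $|\cdot|\lesssim\|\cdot\|$. Suppose that
$$|f_n|\le a_n\lesssim\tilde a_n,\qquad\|f_n\|\lesssim\tilde a_n,\qquad\sum_na_n\le1.$$
Define
$$\begin{gathered}v_t=\rho^{2t}f^{(t)},\qquad U=\sum_na_n\min(1,n^2\rho^2),\qquad D_t=\sum_{n\rho\le2}a_n(n\rho)^{2t},\\R^2=\sum_n(n+1)^{2\tau+1}\tilde a_n^2,\qquad\mathrm d\mu=\rho^{-2\zeta}\mathrm d\sigma=\rho^{-2\tau-1}\mathrm d\theta.\end{gathered}\tag{9}$$
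Note that $D_1\le4U$. The first bound below is modeled on Rosenthal's (1970) moment inequality.

**Lemma A.4.** *Let $\tau\ge0$ and $\zeta\ge2$. There is a function $E\ge0$ with $\|E\|_{L^2(\mu)}\lesssim R$ such that, for $1\le t<\zeta$ and $r\ge1$,*
$$r|v_t|\lesssim(1+rU)\big((rD_1)^\zeta+rE\big)^{t/\zeta},\qquad\|v_t\|\lesssim\Big(\sum_n\tilde a_n\Big)^{1-t/\zeta}E^{t/\zeta}.$$
*If $\tau<2$, then also $\|D_1\|_{L^2(\mu)}\lesssim R$.*

*Proof.* Define $\tilde D_t$ like $D_t$, with $\tilde a_n$ in place of $a_n$. By Cauchy–Schwarz,
$$\tilde D_t^2\lesssim\sum_{n\rho\le2}n\tilde a_n^2(n\rho)^{4t-1/2}.$$
If $2t>\tau$, then $4t-2\tau$ is a positive integer, and termwise integration gives $\|\tilde D_t\|_{L^2(\mu)}\lesssim R$. This applies to $t=\zeta$, and to $t=1$ when $\tau<2$.

For $N=1,2,4,\dots$, let $v_{t,N}$ be the part of $v_t$ with $N\le n<2N$. Set
$$E=\tilde D_\zeta+\sum_{t=1}^{\zeta-1}\sup_N\,(N\rho)^{\zeta-t}\|v_{t,N}\|.$$
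Bounding each supremum by an $\ell^2$ sum and using (3), we get $\|E\|_{L^2(\mu)}\lesssim R$.

For $N\rho>1$, Lemma A.3 and the definition of $E$ give
$$|v_{t,N}|\lesssim\min\{U(N\rho)^t,E(N\rho)^{t-\zeta}\}.$$
These blocks sum to $O(U^{1-t/\zeta}E^{t/\zeta})$. The remaining blocks sum to $O(D_t)$, and Hölder's inequality gives $D_t\le D_1^{1-\vartheta}D_\zeta^\vartheta$ with $\vartheta=(t-1)/(\zeta-1)$. Since $(1-\vartheta)/\zeta+\vartheta=t/\zeta$, the first bound follows.

For the second bound, replace $U$ by $\sum\tilde a_n$ in the high blocks, and use $\tilde D_t\le(\sum\tilde a_n)^{1-t/\zeta}\tilde D_\zeta^{t/\zeta}$ in the low ones. □

**Lemma A.5.** *Let $\tau\ge0$, $\zeta\ge2$, $c>0$ and $\beta\in\ell^2$. If $\tau=2$, assume* (5). *Then*
$$\Theta=\sum_rr^{\kappa_{\mathbb R}}b_r(rD_1)^\zeta e^{-crU}\qquad\text{satisfies}\qquad\|\Theta\|_{L^2(\mu)}\lesssim_{\phi,c}1+R.$$

*Proof.* If $\tau<2$, then
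$$\Theta\lesssim D_1\sum_j\beta_j(2^jU)^{\zeta-1}e^{-c2^jU}\lesssim_c\|\beta\|_\infty D_1,$$
and Lemma A.4 applies.

Let $\tau\ge2$, so that $\kappa_{\mathbb S}=\tau/2\le\zeta-1$. On the set $\{2^{-i}\le U<2^{1-i}\}$ we have $\Theta\lesssim_c2^{-i\tau/2}\beta_i^*$. The function $U$ is continuous and nondecreasing in $\rho$, and vanishes at zero. If this set is nonempty, let $\rho_i$ be the least value of $\rho$ at which $U=2^{-i}$. Since $\mu(\rho\ge\rho_i)\lesssim\rho_i^{-2\tau}$, summing over such $i$ gives
$$\|\Theta\|^2_{L^2(\mu)}\lesssim_c\sum_i(\beta_i^*)^2L_i^\tau,\qquad L_i=2^{-i}\rho_i^{-2}=\sum_na_n\min(\rho_i^{-2},n^2).$$

Put $\varepsilon_\lambda=2^{\lambda\tau}\sum_{n\in I_\lambda}a_n$. By Cauchy–Schwarz, $\|\varepsilon\|_2\lesssim R$. Let $\lambda_0$ be the least integer with $2^{\lambda_0\tau}\ge C_0(1+R)$, for a large constant $C_0$. If $\tau>2$, then
$$L_i\le\sum_nn^2a_n\lesssim4^{\lambda_0}+R\,2^{\lambda_0(2-\tau)}\lesssim(1+R)^{2/\tau},$$
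which suffices.

If $\tau=2$, let $S_i=\sum_{\lambda_0\le\lambda<\lambda_0+i}\varepsilon_\lambda$. The degrees $n\ge2^{\lambda_0+i}$ contribute to $L_i$ at most $2^iL_i\cdot O(R\,4^{-\lambda_0-i})$, which is at most $L_i/2$ for large $C_0$. Hence $L_i\lesssim1+R+S_i$.

Condition (5) implies $\sum_{i\ge J}(\beta_i^*)^2\lesssim_\phi\sum_{i\ge J}i^{-2}$ for all $J\ge1$. As $S_i$ is nondecreasing, summation by parts and Hardy's inequality give
$$\sum_i(\beta_i^*)^2S_i^2\lesssim_\phi\sum_{i\ge1}S_i^2/i^2\lesssim R^2.\qquad\square$$

We turn to lower bounds. Let $\mathcal C_{\mathbb S}$ and $\mathcal C_{\mathbb R}$ be the sets of correlations in $W$ that depend only on $s$ and only on $h$, respectively.

**Lemma A.6.** *If $\tau\ge0$, there are $P_L\in\mathcal C_{\mathbb S}$ with $\|P_L\|_W\to\infty$ such that every scalar kernel $\Psi$ satisfies*
$$\liminf_{L\to\infty}\frac{\|P_L\Psi\|_W}{\|P_L\|_W}\gtrsim\|\Psi(1,\cdot)\|_W.$$
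*If $m\ge1$, the same holds, for any $\tau$, with $P_L\in\mathcal C_{\mathbb R}$ and with $\Psi(\cdot,0)$ on the right.*

*Proof.* By Lemma A.1(i) and lower semicontinuity, we may assume that $\Psi$ has finite degree in $s$ and that its coefficients have compactly supported spectral measures.

For the first claim, take $P_L=L^{-1}\sum_{L^2\le n<L^2+L}\mathcal G_n$, so that $\|P_L\|_W^2\sim L^{4\tau+1}$. For large $L$, the three-term recurrence shows that $P_L\Psi$ has $O(L)$ nonzero coefficients, all of degree $\sim L^2$. They sum to $\Psi(1,\cdot)$. Cauchy–Schwarz and (2) give the claim.

For the second, take $P_L=\cos(Mh_1)e^{-L^2|h|^2}$ with $M=L^{k+1}$. If $A$ has bounded derivatives of all orders, then
$$\partial_{h_1}^m(P_LA)=M^m\cos(Mh_1+m\pi/2)\,e^{-L^2|h|^2}A+O_A(M^{m-1}L^{1-k/2})$$
in $L^2(\nu)$. The first term has norm $(c|A(0)|+o(1))M^mL^{-k/2}$, with $c>0$. Also $\|P_L\|_W\sim M^mL^{-k/2}\to\infty$. Apply this to each coefficient of $\Psi$ and use (2). □

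The last lemma uses a Baire category argument, as is customary for operating functions.

**Lemma A.7.** *Let $\tau\ge0$ and $B\in\mathcal C_{\mathbb R}$. If $\phi(VB)\in W$ for all $V\in\mathcal C_{\mathbb S}$, then the partial sums of $\sum_rrb_rB^r$ are bounded in $W$. If $m\ge1$, the same holds, for any $\tau$, with the two classes interchanged.*

*Proof.* The set $\mathcal C_{\mathbb S}$ is complete for $\|\cdot\|_W+\|\cdot\|_\infty$, and $V\mapsto\|\phi(VB)\|_W$ is finite and lower semicontinuous. By Baire's theorem, it is bounded by some $C_1$ on a ball of $\mathcal C_{\mathbb S}$, with center $V_0$ and radius $2\delta$.

Put $\varepsilon=\delta/\|P_L\|_W$, which tends to zero. For large $L$, the correlation $V=(1-\varepsilon)V_0+\varepsilon P_L$ lies in this ball. For each $J$, the binomial formula gives
$$\phi(VB)\succeq\varepsilon(1-\varepsilon)^JP_L\sum_{r=1}^Jrb_rV_0^{r-1}B^r.$$
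Lemmas A.1 and A.6 yield $\|\sum_{r\le J}rb_rB^r\|_W\lesssim C_1/\delta$. The second statement has the same proof. □

### A.2 Proofs of the Main Statements

*Proof of the negative part of Theorem 3.1 and of Theorem 3.2(a).* If (S) fails, then $m\ge1$, $\tau\ge0$, and either $\tau=0$ or $2m\le k$. By Lemma A.6, both $\mathcal C_{\mathbb S}$ and $\mathcal C_{\mathbb R}$ contain elements of arbitrarily large norm. One of them also contains elements of arbitrarily small norm:

- If $\tau=0$, normalize $\sum_{n=1}^N\mathcal G_n/n$ to a correlation. By (2), its squared norm is $O(1/\log N)$.
- If $2m\le k$, take the correlation with spectral density proportional to $|\xi|^{-k}\mathbf 1_{1\le|\xi|\le N}$. Plancherel's theorem gives the same bound.

Choose $B_i$ in one class with $\|B_i\|_W\ge4^i$, and $V_i$ in the other with $\|V_i\|_W\|B_i\|_W\le1$. Then $\Psi=\sum_i2^{-i}V_iB_i$ is a kernel in $W$. Setting the variable of the $V_i$ to $s=1$ or $h=0$ gives $\sum_i2^{-i}B_i$, which is outside $W$ by Lemma A.1.

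Lemma A.6 now provides $L_i$ with $\|P_{L_i}\|_W\ge1$ and $\|P_{L_i}\Psi\|_W\ge4^i\|P_{L_i}\|_W$. The kernel $P=\sum_i2^{-i}P_{L_i}/\|P_{L_i}\|_W$ belongs to $W$, while $P\Psi$ does not.

Normalize $K=c(1+P+\Psi)$ to a correlation. For $r\ge2$ we have $K^r\succeq c^rP\Psi$, so $K^r\notin W$. Since $\phi(K)\succeq b_rK^r$, only affine $\phi$ preserve $W$. They clearly do. □

*Proof of sufficiency in Theorem 3.2(b) and (c).* If $m=0$ and $\tau<0$, every kernel belongs to $W$ by (2), so we exclude this case. The hypothesis implies $[b_r]<\infty$, and also $[rb_r]<\infty$ when $\tau\ge0$.

**Reduction.** Let $K=\sum A_n\mathcal G_n\in W$ be a correlation. Replace $K$ and $\phi$ by partial sums. Our bounds will be uniform over all sufficiently long partial sums, so lower semicontinuity removes this restriction.

If $m\ge1$, it suffices to bound the norm with $H^m(Q)$ in place of $H^m(\nu)$, uniformly in $Q$. We then write $\|\cdot\|$ for the norm of $H^m(Q')$ and $|\cdot|$ for the supremum on $Q'$. We take $a_n=A_n(0)$ and $\tilde a_n=\|A_n\|_{H^m(\nu)}$. Lemma A.1(ii) gives $\|A_n\|\lesssim\tilde a_n$.

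If $m=0$, we freeze $h$, let both norms be the absolute value, and take $a_n=\tilde a_n=|A_n(h)|$. It suffices to bound the spherical norm of $\phi(K(\cdot,h))$ by $C_\phi(1+R)$, because $\int R^2\mathrm d\nu\sim\|K\|_W^2$.

In both cases, we use the notation (9) with $f=K$. By (3), only the derivatives of orders $0$ and $\zeta$ in $s$ need estimating. Order zero is trivial for $m=0$ and follows from Lemma A.2 otherwise. For $\zeta\ge1$, the function $\rho^{2\zeta}\partial_s^\zeta\phi(K)$ is a linear combination of terms
$$T=\phi^{(l)}(K)\,v_{t_1}\cdots v_{t_l},\qquad t_i\ge1,\quad\sum_it_i=\zeta.$$
We must bound the norm of each $T$ in $L^2(\mu)$.

Suppose that $m\ge1$ and $|K(s,\cdot)|\le e^{-\delta}$ with $0\le\delta\le1$. Apply Lemma A.2 to $e^\delta K$ and to the polynomial $\phi^{(l)}(e^{-\delta}x)$. Together with (1), this gives
$$\|T\|_{H^m(Q)}\lesssim(1+\|K\|)\Big[b_re^{-r\delta}\prod_i(r|v_{t_i}|)\Big]+\sum_{j=1}^l\sum_rrb_re^{-r\delta}\|v_{t_j}\|\prod_{i\ne j}(r|v_{t_i}|).\tag{10}$$
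For every $m$, we have $1-|K|\ge\sum_na_n(1-|\mathcal G_n|)$. When $d\ge2$, Lemma A.3 therefore gives, for some $c\in(0,1]$,
$$|K|\le e^{-cU}.\tag{11}$$

**Case 1: $\tau<0$ and $m\ge1$.** Here $1\le t_i\le(d-1)/2$, so $d\ge3$, and $|v_{t_i}|\lesssim U$ by Lemma A.3. From (10) and (11),
$$\|T\|_{H^m(Q)}\lesssim[b_r]\Big(1+\sum_{t=0}^\zeta\|v_t\|\Big).$$
The measure $\mu$ is finite. With $w=1-s^2$, we have $\int\|v_t\|^2\mathrm d\mu=\int w^{2t-\tau-1}\|\partial_s^tK\|^2\mathrm ds$, and all these exponents exceed $-1$. For $\gamma>-1$, Hardy's inequality states that
$$\int_{-1}^1w^\gamma\|f\|^2\mathrm ds\lesssim_\gamma\int_{-1}^1w^{\gamma+2}\|f'\|^2\mathrm ds+\int_{-1/2}^{1/2}\|f\|^2\mathrm ds.$$
Starting from (3) at $t=\zeta$, downward induction bounds each of these integrals by $O(R^2)$.

**Case 2: $\tau\ge0$ and $d\ge2$.** By (S), either $m=0$, or $\tau>0$ and $2m>k$. In the latter situation, Sobolev embedding gives $|\cdot|\lesssim\|\cdot\|$ and $a_n\lesssim\tilde a_n$, while Cauchy–Schwarz gives $\|K\|\lesssim\sum\tilde a_n\lesssim R$. In both situations we are in the setting of Lemma A.4.

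The term with $l=1$ is at most $\phi'(1)|v_\zeta|$ if $m=0$. Otherwise its norm is $\lesssim_K[rb_r]\|v_\zeta\|$, by (10) with $\delta=0$. It is therefore controlled by (3).

Let $l\ge2$, so that $\zeta\ge2$ and every $t_i<\zeta$. Put $M_r=(rD_1)^\zeta+rE$. Lemma A.4 gives $r|v_t|\lesssim(1+rU)M_r^{t/\zeta}$ and, when $m\ge1$, $\|v_t\|\lesssim_KM_r^{t/\zeta}$. The exponents $t_i/\zeta$ sum to one. Thus (10) and (11) yield
$$\|T\|_{H^m(Q)}\lesssim_K[b_re^{-crU/2}M_r]\le[rb_r]E+\Theta,$$
where $\Theta$ is defined with $c/2$ in place of $c$. If $m=0$, we obtain $|T|\lesssim[rb_r]E+\Theta$ directly, with a constant independent of $K$ and $h$. Lemmas A.4 and A.5 complete this case.

**Case 3: $d=1$ and $\zeta\ge1$.** If $m=0$, the spherical norm is equivalent to the periodic $H^\zeta$ norm in $\theta$. Lemma A.2, in dimension one and with $\zeta$ in place of $m$, gives the required bound.

Let $2m>k$. The term with $l=1$ is treated as in Case 2, which settles $\zeta=1$.

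Suppose that $\zeta\ge3$ and that $K$ depends on $s$. Before truncating, divide all frequencies by $\gcd\{n\ge1:a_n>0\}$. By (2), this affects the membership of neither $K$ nor $\phi(K)$. Bézout's identity and the subadditivity of $|\sin|$ give
$$1-|K|\ge\tfrac12\sum_na_n\sin^2n\theta\gtrsim_K\rho^2\gtrsim_KU.$$
The last step uses $\sum n^2a_n<\infty$, which holds because $\tau>2$. So (11) holds with $c$ depending on $K$, and the argument of Case 2 applies.

For $\zeta=2$, we have $\mathrm d\mu=\rho^{-4}\mathrm d\theta$, and only $T=\rho^2\phi''(K)(\partial_\theta K)^2$ remains. View $K$ as periodic in $\theta$ and put $U_1(\theta)=\sum a_n\sin^2n\theta$, so that $|K|\le e^{-U_1/2}$. Let $G$ be the Hardy–Littlewood maximal function of $|U_1''|+\|\partial_\theta^2K\|$. Then $\|G\|_{L^2(0,\pi)}\lesssim R$. For $y>0$,
$$|K(\theta+y)-K(\theta-y)|\le2\sum_na_n|\sin n\theta\,\sin ny|\le3U_1(\theta)+U_1(\theta+y).$$
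Since $U_1(\theta-y)\ge0$, Taylor's formula gives $U_1(\theta+y)\le2U_1(\theta)+O(y^2G(\theta))$. Applied to $K$, Taylor's formula then gives $y|\partial_\theta K|\lesssim U_1+y^2G$. Optimizing in $y$ yields $|\partial_\theta K|^2\lesssim U_1G$.

Also $\|\partial_\theta K\|\lesssim\sum n\tilde a_n\lesssim R$. Now (10) with $\delta=U_1/2$ gives $\rho^{-2}\|T\|_{H^m(Q)}\lesssim_K[rb_r](G+1)$, which is square integrable in $\theta$. □

*Proof of necessity in Theorem 3.2(b) and (c).* Let $B_0(h)=e^{-h_1^2}$. For $w_r\ge0$,
$$\Big\|\sum_{r\in I_j}w_rB_0^r\Big\|_{H^m(\nu)}\gtrsim2^{j(m/2-1/4)}\sum_{r\in I_j}w_r.\tag{12}$$
To see this, normalize $\sum w_r=1$ and put $h_1=2^{-j/2}y$. The sum becomes a probability mixture of the functions $e^{-xy^2}$, $1\le x\le2$. Such mixtures form a compact family of nonpolynomial entire functions, so their $m$th derivatives are bounded below in $L^2(0,1)$.

**Step 1: $\beta\in\ell^q$ when $\tau\le2$.** If $\phi(B)\in W$ for all $B\in\mathcal C_{\mathbb R}$, then $[b_r]<\infty$. This is trivial for $m=0$. For $m=1,2$, it follows from Lemma A.7 with the fixed factor equal to $1$. For $m\ge3$, it follows from (12) and Lemma A.1(i). This settles $\tau<0$.

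If $0\le\tau\le2$ and $\phi$ preserves $W$, put $\phi_1(x)=x\phi'(x)$. Lemma A.7 with $B=1$ shows that $\phi_1\in\mathcal P$. With general $B$, it shows that $\phi_1(B)\in W$ for all $B\in\mathcal C_{\mathbb R}$. The preceding paragraph, applied to $\phi_1$, gives $\|\beta\|_q=[rb_r]<\infty$.

**Step 2: a test for $\tau\ge2$.** Define $(\hat b_r,B)$ to be $(b_r,1)$ if $m=0$, $(rb_r,1)$ if $m=1,2$, and $(b_r,B_0)$ if $m\ge3$. If $\phi$ preserves $W$, then $\sum_r\hat b_rV^rB^r$ is a kernel in $W$ for every $V\in\mathcal C_{\mathbb S}$. For $m=1,2$, this uses Lemma A.7.

Suppose that for all large $j$ there is $s_j\in[0,1)$ with $|V(s_j)|\le1-2^{-j}$, and let $\rho_j=(1-s_j^2)^{1/2}$. For $r\in I_j$ we have $V(s_j)^r\le1/e$, while $1-\mathcal G_n(s_j)\lesssim n^2\rho_j^2$. So, for a small $c>0$, the coefficients of $V^r$ of degree $n\ge c/\rho_j$ have total mass $w_r\ge1/4$.

Sum the coefficients of these degrees in $\sum_{r\in I_j}\hat b_rV^rB^r$. Cauchy–Schwarz, (2) and (12) give
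$$\Big\|\sum_{r\in I_j}\hat b_rV^rB^r\Big\|_W\gtrsim\rho_j^{-\tau}\Big\|\sum_{r\in I_j}w_r\hat b_rB^r\Big\|_{H^m(\nu)}\gtrsim(2^j\rho_j^2)^{-\tau/2}\beta_j.$$
By Lemma A.1(i), summing over large $j$,
$$\sum_j(2^j\rho_j^2)^{-\tau}\beta_j^2<\infty.\tag{13}$$
Taking $V(s)=s$ and $s_j=1-2^{-j}$ gives $\beta\in\ell^2$, which settles $\tau>2$.

**Step 3: condition (5).** Let $\tau=2$, so that $d$ is even. If (5) fails, choose $J_i\ge2$ with $J_i\sum_{j\ge J_i}\beta_j^2\ge8^i$. For $\lambda\ge1$, set
$$\varepsilon_\lambda=\frac1\lambda+\sum_{i\ge1}2^{-i}J_i^{-1/2}\mathbf 1_{\lambda\le J_i},\qquad V=a_0+\sum_{\lambda\ge1}\varepsilon_\lambda8^{-\lambda}\sum_{n\in I_\lambda}\mathcal G_n.$$
Since $\varepsilon_\lambda\le2$, we can choose $a_0\ge0$ with $V(1)=1$. Since $\varepsilon\in\ell^2$, (2) gives $V\in\mathcal C_{\mathbb S}$.

Lemma A.3 gives $1-|V|\ge c\rho^2\sum_{2^\lambda\rho\le1}\varepsilon_\lambda$. Put $S_j=\sum_{\lambda\le j/2}\varepsilon_\lambda$, which tends to infinity. For large $j$ we may then take $\rho_j^{-2}=c\,2^jS_j$ in Step 2, and (13) gives $\sum_jS_j^2\beta_j^2<\infty$. But $S_j\gtrsim2^{-i}J_i^{1/2}$ for $j\ge J_i$, so this sum is $\gtrsim2^i$ for every $i$. This is a contradiction. □

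*Proof of the positive part of Theorem 3.1.* Under (S), $x^2$ preserves $W$ by Theorem 3.2. For scalar kernels, $KK'\preceq(K+K')^2$. After normalizing $K+K'$, Lemma A.1(i) gives the scalar statement, and Lemma A.1(iii) extends it to matrices. □

*Proof of Corollary 3.3.* Suppose that $\|K^{r_i}\|_W\ge4^i\omega_{r_i}$ along an increasing sequence. Take $b_{r_i}=2^{-i}/\omega_{r_i}$, with all other coefficients zero. Then $\phi$ satisfies the condition of Theorem 3.2, yet $\phi(K)\notin W$ by Lemma A.1. This proves the upper bound.

Now suppose that $\|K^r\|_W=O_K(\eta_r\omega_r)$ for every correlation $K\in W$, where $\eta_r\to0$. Choose $r_i$ so sparse that $\sum_ii(\eta_{r_i}+1/\omega_{r_i})<\infty$, and take $b_{r_i}=i/\omega_{r_i}$. Then $\phi$ preserves $W$ by the triangle inequality. But $\beta$ is unbounded if $\tau\ne2$, and (5) fails if $\tau=2$. This contradicts Theorem 3.2. □

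*Proof of Corollary 3.4.* By Lemma A.1(iii), the kernel (4) belongs to $W$ exactly when every $\phi_g(K_{ii})$ does. Every correlation in $W$ occurs as $K_{11}$, as one sees by taking independent components. □

## References

- Alegría, A., Porcu, E., Furrer, R. and Mateu, J. (2019). Covariance functions for multivariate Gaussian fields evolving temporally over planet Earth. *Stoch. Environ. Res. Risk Assess.* 33.
- Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bourdaud, G. (1991). Le calcul fonctionnel dans les espaces de Sobolev. *Invent. Math.* 104.
- Clarke De la Cerda, J., Alegría, A. and Porcu, E. (2018). Regularity properties and simulations of Gaussian random fields on the sphere cross time. *Electron. J. Stat.* 12.
- Dahlberg, B. (1979). A note on Sobolev spaces. *Proc. Sympos. Pure Math.* 35.
- Daniely, A., Frostig, R. and Singer, Y. (2016). Toward deeper understanding of neural networks. *NeurIPS*.
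- Holzmüller, D. and Schölpple, M. (2026). Beyond ReLU: how activations affect neural kernels and random wide networks. *AISTATS*; arXiv:2506.22429.
- Lang, A. and Schwab, C. (2015). Isotropic Gaussian random fields on the sphere. *Ann. Appl. Probab.* 25.
- Lions, P.-L. and Villani, C. (1995). Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris* 321.
- Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* 20.
- Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* 44.
- Nguyen, V. K. (2026). Triebel–Lizorkin spaces of dominating mixed smoothness are algebras with respect to pointwise multiplication. arXiv:2610.26415.
- Nguyen, V. K. and Sickel, W. (2017). Pointwise multipliers for Sobolev and Besov spaces of dominating mixed smoothness. *J. Math. Anal. Appl.* 452; arXiv:1608.03414.
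- Porcu, E., Peron, A. P., Massa, E. and Emery, X. (2024). Understanding smoothness of vector Gaussian processes on product spaces. *Trans. Mach. Learn. Res.*
- Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8.
- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.* 9.
- Shapiro, H. S. (1975). Majorant problems for Fourier coefficients. *Quart. J. Math.* 26.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
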